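\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\ovR}{\overline{R}}
\newcommand{\ovx}{\overline{x}}
\newcommand{\ovy}{\overline{y}}
\newcommand{\ovt}{\overline{\tau}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Local stability of max-min fair RCP with multiple bottlenecks:
a sharp threshold for computational hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the small buffer fluid model of the max-min fair Rate Control
Protocol (RCP) when a route may have several bottlenecks at equilibrium.
We first prove that an isolated equilibrium is locally stable whenever
the linear delay equation of each link, taken alone, is non-oscillatory.
We then show that this is best possible in a strong sense. Fix any link
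controller, and any finite mix of round trip times in rational
proportions, for which a single link is linearly stable but oscillatory.
Among networks of such links, with no bound on route length, it is
NP-hard to tell unstable equilibria from exponentially stable ones. For
identical links and a common round trip time, every isolated equilibrium
is therefore stable if the loop gain is at most $1/e$, whereas deciding
stability is coNP-hard at each fixed loop gain strictly between $1/e$ and
$\pi/2$. In particular, the stability condition of Voice and Raina does
not extend to multiple bottlenecks.
\end{abstract}

\noindent {\bf keywords} rcp, max-min fairness, multiple bottlenecks,
stability, NP-hardness.

\section{Introduction}

Under the Rate Control Protocol (RCP) \cite{rcp}, each link advertises a
rate, which it adjusts in response to its load, and each source sends at
the least rate advertised along its route. If, at equilibrium, this
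minimum is always attained at a single link, then the linearised network
is triangular. Its stability can be checked one link at a time, and with
a common round trip time it holds for loop gains below $\pi/2$.

Voice and Raina \cite{vr} used this structure to prove local stability
in a small buffer regime, for any topology and any delays, provided that
each route has one bottleneck and each loop gain is less than $1$. They
asked whether the first proviso can be dropped, and reported numerical
evidence that it might be. Other analyses of RCP treat a single
bottleneck \cite{arv,bala,var}, or replace the minimum by a smooth
function \cite{krv}. The network results of \cite{zkl} on max-min
feedback take the assignment of bottlenecks to be fixed. When bottlenecks
are tied the assignment can keep changing arbitrarily close to
equilibrium, and there is no linearisation.

Stability questions are known to be NP-hard for various general classes
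of piecewise linear, delayed or smooth systems \cite{amt,bt1,bt2}. Those
reductions are free to choose the coefficients of the system. Here all
links will be identical, every interaction is a negative feedback, and
only the routes may be chosen. Without delays the flow rates always
converge \cite{vr}.

Our contribution is to identify the gain at which a link by link analysis
ceases to be possible. It is the gain at which a single link begins to
overshoot. Up to and including this gain, every isolated equilibrium is
locally exponentially stable. At any fixed larger gain at which a single
link is still linearly stable, deciding local stability is coNP-hard,
even for identical links carrying the same mix of round trip times. Thus
unstable networks exist, which answers the question in \cite{vr}.
Moreover, unless $\mathrm{P}=\mathrm{NP}$, no polynomial time test
separates them from the stable ones, even with full knowledge of the
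topology. For a common round trip time the critical loop gain is $1/e$,
which is also the gain at which a single link converges fastest
\cite{arv}. The networks we construct are large and have long routes.

The paper is organised as follows. In Section 2 we describe the model and
prove stability up to the critical gain. In Section 3 we use overshoot to
build an idealised system with growing oscillations. In Section 4 we make
these oscillations conditional on a satisfiability problem, and realise
the result as an RCP network. Section 5 concludes.

\section{RCP with multiple bottlenecks}

In this section we set out the model, and give a local stability
condition that makes no assumption on the number of bottlenecks.

\subsection{Model description}

We use the model of \cite{vr}. A route $r$ is a set of links. For
$l\in r$, the delays from the source to $l$ and from $l$ back to the
source satisfy $\tau_{rl}+\tau_{lr}=\tau_r>0$. While rates are positive,
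\begin{equation}\label{model}
x_r(t)=\min_{l\in r}R_l(t-\tau_{lr}),\qquad
\dot R_l(t)=-R_l(t)\,f_l\Big(\sum_{r:l\in r}x_r(t-\tau_{rl})\Big),
\end{equation}
where
\[
f_l(y)=\frac{\alpha_l}{d_lC_l}(y-C_l)+\frac{\beta_l\,p_l(y)}{d_l^2C_l}.
\]
Here $C_l$ is the capacity, $d_l$ the average round trip time and $p_l$
the mean queue length. We need only that $f_l$ is continuously
differentiable, with $f_l'>0$ and a zero $\ovy_l>0$.

Let $\ovR$ be a positive equilibrium, with flow rates $\ovx$. As in
\cite{vr}, unsaturated links are left out. Link $l\in r$ is a
\emph{bottleneck} of $r$ if $\ovR_l=\ovx_r$. Let $S_l$ be the set of
routes for which $l$ is a bottleneck, and let $b_l=\ovR_lf_l'(\ovy_l)$.
The condition in \cite{vr} is that the \emph{loop gain} of each link
satisfies
\begin{equation}\label{vr}
b_l\sum_{r\in S_l}\tau_r<1.
\end{equation}

\noindent{\bf Uniform networks.} A \emph{mix} consists of round trip
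times $\tau_1>\tau_2>\dots>0$, finite in number, and positive rational
proportions $\mu_i$ with sum $1$ and common denominator $q$. A
\emph{bundle} is a group of $q$ routes over the same links, of which
$q\mu_i$ have round trip time $\tau_i$. Given a mix and a function $f$, a
network is \emph{uniform} if its routes are partitioned into bundles,
$f_l=f$ for all $l$, and $\tau_{rl}=\tau_{lr}=\tau_r/2$. It is specified
by listing the links of each bundle. The last requirement is a
convenience: moving a delay $\psi_l$ from every $\tau_{lr}$ to
$\tau_{rl}$ only shifts the clock at link $l$, so the links could equally
be spaced along a line.

We choose the unit of time so that $\tau_1=1$, and write
\[
Dx(t)=\sum_i\mu_ix(t-\tau_i),\qquad
\|x\|_t=\sup_{[t-1,t]}|x|,\qquad x^{\pm}=\max(\pm x,0).
\]
Vectors carry the maximum norm. Put $\ovt=\sum_i\mu_i\tau_i$ and
$m(\lambda)=\sum_i\mu_ie^{\lambda\tau_i}$. The \emph{gain} and the
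\emph{critical gain} are
\[
\kappa=\ovy f'(\ovy),\qquad
\kappa_*=\max_{\lambda>0}\frac{\lambda}{m(\lambda)} .
\]
A single link has the linearisation $\dot z=-\kappa Dz$ and the loop gain
$\kappa\ovt$, which equals $\alpha$ when $\beta=0$. It is
\emph{non-oscillatory}, meaning that its characteristic equation has a
real root, exactly when $\kappa\le\kappa_*$. By Jensen's inequality
$\kappa_*\ovt\le1/e$, with equality for a common round trip time.

\subsection{Local stability up to the critical gain}

We begin with two lemmas, both proved by standard methods for delay
equations \cite{gl,hale}. Differential inequalities are understood to
hold almost everywhere.

\begin{lemma}\label{scalar}
(i) Let $0<b\le\kappa_*$. The fundamental solution $\varphi_b$ of
$\dot x=-bDx$ is positive and non-increasing on $[0,\infty)$, and
$1-bt\le\varphi_b(t)\le Ce^{-bt}$, where $C$ depends only on the mix. If
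$\dot x=-bDx+\xi$ on $[s,t]$, then
\begin{equation}\label{voc}
\Big|x(t)-\int_s^t\varphi_b(t-r)\xi(r)\,dr\Big|\le Ce^{-b(t-s)}\|x\|_s .
\end{equation}
If the equation holds on $(-\infty,0]$ with $x$ and $\xi$ bounded, then
$\inf\xi\le bx\le\sup\xi$.

(ii) If $\dot x=-D[\nu x]+\xi$ on $[0,t]$, where $\nu$ is measurable and
$0\le\nu\le\nu_0<1/(2\ovt)$, then
\[
(1-2\nu_0\ovt)\,|x(t)|\le2\|x\|_0+\int_0^t|\xi| .
\]
\end{lemma}

\begin{proof}
(i) Take $\lambda>0$ with $bm(\lambda)\le\lambda$, and let
$\psi(t)=e^{\lambda t}\varphi_b(t)$, which is $0$ for $t<0$ and $1$ at
$t=0$. If $\psi$ is non-decreasing up to $t_0\ge0$, then
$\dot\psi\ge\lambda(\psi-\psi(t_0))$ for a further time $\min_i\tau_i$,
so it remains non-decreasing. Hence $\varphi_b$ is positive, and so
non-increasing, on $[0,\infty)$. It follows that $\dot\varphi_b\ge-b$,
and that $\dot\varphi_b\le-b\varphi_b$ for $t\ge1$. Integrating the
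equation gives $\int\varphi_b=1/b$. Variation of constants gives
(\ref{voc}), and the last claim follows as $s\to-\infty$.

(ii) Let $V(r)=x(r)-\sum_i\mu_i\int_{r-\tau_i}^r\nu x$ and
$x^*=\sup_{[-1,t]}|x|$. Then $|x-V|\le\nu_0\ovt x^*$ and
$\dot V=-\nu V-\nu(x-V)+\xi$. Thus
$|V|\le2\|x\|_0+\nu_0\ovt x^*+\int_0^t|\xi|$ on $[0,t]$, and so
$x^*\le2\|x\|_0+2\nu_0\ovt x^*+\int_0^t|\xi|$.
\end{proof}

Near equilibrium, only bottlenecks can attain the minimum in
(\ref{model}). So, up to a remainder of smaller order, $z=R-\ovR$
satisfies the \emph{first order system}
\begin{equation}\label{first}
\dot z_l(t)=-b_l\sum_{r:l\in r}\ \min_{j:\,r\in S_j}
z_j(t-\tau_{rl}-\tau_{jr}),
\end{equation}
which is Lipschitz and positively homogeneous.

\begin{lemma}\label{past}
If zero is the only bounded solution of (\ref{first}) on $(-\infty,0]$,
then $\ovR$ is locally exponentially stable for (\ref{model}).
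\end{lemma}

\begin{proof}
We claim that for some $n$, larger than all the delays, solutions of
(\ref{model}) satisfy $|z(t)|\le\frac12\sup_{[t-n,t]}|z|$ whenever
$t\ge n$ and the supremum is at most $1/n$. If not, take a counterexample
for each $n$, shift $t$ to $0$ and divide by the supremum. By the
Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a
bounded solution of (\ref{first}) on $(-\infty,0]$ with $|z(0)|\ge1/2$.
This proves the claim. For small initial data, Gronwall's inequality
controls $z$ on $[0,n]$. Thereafter the claim prevents $|z|$ from
reaching a new maximum, and forces geometric decay.
\end{proof}

\begin{theorem}\label{below}
Consider any network (\ref{model}). Suppose that for each link $l$ there
is a $\lambda>0$ with
\begin{equation}\label{nonosc}
b_l\sum_{r\in S_l}e^{\lambda\tau_r}\le\lambda .
\end{equation}
If $\ovR$ is an isolated equilibrium, then it is locally exponentially
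stable. In particular, this holds for every isolated equilibrium of a
uniform network with $\kappa\le\kappa_*$.
\end{theorem}

\begin{proof}
Each link $l$ is the only bottleneck of some route $r(l)$, since
otherwise raising $\ovR_l$ would give further equilibria. Let $z$ be a
bounded solution of (\ref{first}) on $(-\infty,0]$. Consider the links
that share a given value of $\ovR_l$, and suppose inductively that
$z_j=0$ at all links with smaller values. At the links considered, only
routes in $S_l$ contribute to (\ref{first}), and so
\[
\dot z_l(t)\ge-b_l\sum_{r\in S_l}z_l(t-\tau_r).
\]
By (\ref{nonosc}) and Lemma~\ref{scalar}(i), applied to the mix of
$S_l$, we have $z_l\ge0$ at all of these links. Consequently
$\dot z_l(t)\le-b_lz_l(t-\tau_{r(l)})$. As (\ref{nonosc}) still holds
when the sum is reduced to one term, the same lemma gives $z_l\le0$.
Hence $z=0$, and Lemma~\ref{past} applies.

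In a uniform network $S_l$ is a union of bundles and
$b_l|S_l|\le\kappa$, so the left side of (\ref{nonosc}) is at most
$\kappa m(\lambda)$.
\end{proof}

Note that (\ref{nonosc}) holds if
$\ovy_lf_l'(\ovy_l)\max_{r:l\in r}\tau_r\le1/e$, which a link can arrange
using local information.

\section{Growing oscillations above the critical gain}

From now on we fix a mix and a gain $\kappa>\kappa_*$. We also fix $k$
and $a$ with
\[
\kappa_*<k,\qquad 0<8a\le\min(1,\kappa_*),\qquad
k+2a<\min\big(\kappa,1/(2\ovt)\big).
\]
The letters $c$ and $C$ denote positive constants that depend only on
these data, and may change from line to line.

The mechanism is as follows. A link whose routes are held back elsewhere
raises its advertised rate, and stores the excess like a reservoir. When
the routes are released, the reservoir drains at a speed set by their
other bottleneck, which acts as a gate. Above the critical gain the
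reservoir overshoots as it empties. It then briefly holds back routes
itself, and so fills other reservoirs. Each overshoot may be tiny.
However, overshoots at different times add up, and we shall make many of
them from one filling.

\subsection{A single bank of reservoirs}

Let $u,g\ge0$ be continuous functions on $[-1,\infty)$. A \emph{bank}
with \emph{input} $u$ and \emph{gate} $g$ is a jointly continuous family
$X_w(t)$, for $0\le w\le1$ and $t\ge-1$, with $X_0\equiv0$ and
\begin{equation}\label{bank}
\dot X_w=D\big[aw\max(u,X_w^-)-k\min(X_w,g)\big],\qquad t\ge0 .
\end{equation}

\begin{lemma}\label{basic}
For $0\le s\le t$,
\begin{align}
X_w(t)&\ge X_w(s)+\int_s^tD[awu-kg],\label{Ba}\\
|X_w(t)|&\le C\Big(\|X_w\|_0+w\int_0^tDu\Big),\label{Bb}\\
X_w^-(t)&\le C\Big(e^{-k(t-s)}X_w^-(s)+\sup_{[s-1,t]}g\Big).\label{Bc}
\end{align}
\end{lemma}

\begin{proof}
The first inequality is immediate. Since
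$\max(u,X_w^-)=X_w^-+(u-X_w^-)^+$, we have $\dot X_w=-D[\nu X_w]+\xi$
with $0\le\nu\le k+a$ and $0\le\xi\le awDu$. So (\ref{Bb}) follows from
Lemma~\ref{scalar}(ii). Let $g^*$ be the supremum in (\ref{Bc}). On
$[s,t]$ we have $\dot X_w\ge-kg^*$. On $[s+1,t]$, therefore,
$\dot X_w\ge-kDX_w\ge-kX_w-k^2g^*$. These two inequalities give
(\ref{Bc}).
\end{proof}

The next lemma says that a fixed fraction of what drains from a bank
reappears as overshoot. This is the step that fails for $k\le\kappa_*$.

\begin{lemma}\label{drain}
There is a constant $L\ge2$ with the following property. Let
$1\le s\le t$ and $0\le w_1\le w_2\le1$, and let $\gamma$ be positive and
continuous on $[s,t]$. Suppose that, for each $r\in[s,t]$, we have
$X_{w_2}(r)\ge\gamma(r)$ and $g\ge\gamma(r)$ throughout $[r-2,r+L]$.
Then, with $\tilde u=\max_{w_1\le w\le w_2}X_w^-$,
\[
\int_s^t\gamma\le C\Big(X_{w_1}^+(s)+\int_{s-2}^{t+L}(u+\tilde u)\Big).
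\]
\end{lemma}

\begin{proof}
We first find $L$ and $c$ such that, if $r\ge1$, $X_w(r)=\gamma>0$ and
$g\ge\gamma$ on $[r-2,r+L]$, then
\begin{equation}\label{pulse}
\int_{r-2}^{r+L}(u+X_w^-)\ge c\gamma .
\end{equation}
Suppose there are none. After shifting and scaling, we obtain reservoirs
$x_n$ with $x_n(0)=1$, gates at least $1$ on $[-2,n]$, and inputs $u_n$
such that $\int_{-2}^n(u_n+x_n^-)\le1/n$. Let $y_n=\min(x_n^+,1)$. By
(\ref{bank}),
\begin{equation}\label{mono}
x_n(r')+k\int_r^{r'}Dy_n\le x_n(r)+C/n,\qquad -1\le r\le r'\le n .
\end{equation}
So $y_n$ is within $C/n$ of a non-increasing function. By Helly's theorem
a subsequence converges pointwise on $[-1,\infty)$ to a non-increasing
$y\ge0$, with $y=1$ on $[-1,0]$. For $r\ge0$ we also have
$x_n(r)\le y_n(r)+C/n$. Averaging (\ref{mono}) over $r'\in[n-1,n]$ and
using Fatou's lemma, we get
\[
y(r)\ge Y(r):=k\int_r^\infty Dy,\qquad r\ge0 .
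\]
We finish with a classical argument from oscillation theory \cite{gl}.
As $\tau_1=1$, we have $Y(r)\ge\frac12k\mu_1y(r-\frac12)$, and hence
$Y(r)\ge ce^{-Cr}$. On the other hand, $-\dot Y\ge kDY\ge kY$ for
$r\ge1$. If $-\dot Y\ge\lambda Y$ eventually, then $DY\ge m(\lambda)Y$
eventually, and so $-\dot Y\ge(k/\kappa_*)\lambda Y$ eventually. By
iteration $Y$ decays faster than any exponential. This contradiction
proves (\ref{pulse}).

Now divide $[s,t]$ into two sets. If $X_{w_1}(r)\le\gamma(r)$, then
$X_w(r)=\gamma(r)$ for some $w\in[w_1,w_2]$. By (\ref{pulse}), the
integral of $\gamma$ over such $r$ is at most
$C\int_{s-2}^{t+L}(u+\tilde u)$. At all other $r$ we have
$\gamma\le\min(X_{w_1}^+,g)$. For $t'\in[t+1,t+2]$, integrating
(\ref{bank}) over $[s,t']$ gives
\[
k\int_s^t\min(X_{w_1}^+,g)\le X_{w_1}^+(s)+\tilde u(t')
+(k+a)\int_{s-1}^{t+2}(u+\tilde u).
\]
Averaging over $t'$ completes the proof.
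\end{proof}

\subsection{An oscillator}

Take an integer $J$ and small numbers $\theta,\eps>0$, and put
$h=\eps^{2/3}$. The \emph{oscillator} consists of the banks
\[
\begin{array}{llll}
\text{bank}&\text{input}&\text{gate}&\text{output}\\ \hline
A_j\ (0\le j\le J)&u_B&\eps2^jI^+&u_j=\max_{0\le w\le1}A_{j,w}^-\\
T&u_B&\min(\eps I,F)^+&u_T=\max_{\theta^2\le w\le\theta}T_w^-\\
B&u_A=\max_ju_j&H^+&u_B=\max_{\theta\le w\le1}B_w^-
\end{array}
\]
together with three scalar variables,
\begin{equation}\label{osc}
\dot I=Du_B,\qquad \dot F=aD[u_0-F],\qquad \dot H=D[au_T-hH].
\end{equation}
This system is positively homogeneous and globally Lipschitz in the
supremum norm, and is solved uniquely by the method of steps. In each
round the banks $A_j$ drain on different time scales, and each adds a
fixed amount to $B$. The timer $T$ then runs out and opens the gate $H$.
Finally $B$ drains in a short burst, which refills the other banks to a
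higher level than before. The variable $F$ will let us stop the timer in
Section 4.

Given $K\ge2$, we call the oscillator \emph{primed} at time $t$ if
$I(t)>0$ and, throughout $[t-1,t]$, every variable has modulus at most
$KI(t)$, and
\[
A_{j,1}\ge\tfrac a2I(t),\qquad
\tfrac a2wI(t)\le T_w\le KwI(t),\qquad
|H|,\,u_B\le\eps^2I(t),
\]
for all $j$ and all $w\in[\theta^2,\theta]$. It is \emph{strictly primed}
if this holds with $K/2$, $3a/4$ and $\eps^2/2$ in place of $K$, $a/2$
and $\eps^2$.

\begin{theorem}\label{round}
There exist $K$, $\theta$ and $J$, with $1/\theta$ an integer, such that
the following holds for all sufficiently small $\eps$. If the oscillator
is primed at time $0$, then it is strictly primed at some time
$t_*\in[1,1/\eps]$, and $I(t_*)\ge3I(0)$.
\end{theorem}

\begin{proof}
We choose $K$ large, $\theta$ small, $J$ large and $\eps$ small, in that
order. The constants $c$ and $C$ depend on none of these. The symbols $O$
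and $o$ refer to $\eps\to0$ with $K,\theta,J$ fixed, uniformly over
primed initial data. We scale so that $I(0)=1$. For $t\ge0$, $I$ is
non-decreasing, and (\ref{Bc}) gives
\begin{equation}\label{uA}
u_A(t)\le C\big(Ke^{-kt}+\eps2^JI(t)\big).
\end{equation}
Put $s_j=2^{-j}a/(10k\eps)$. By (\ref{Ba}), for as long as $I\le2$,
\begin{equation}\label{full}
A_{j,1}\ge a/4\ \text{ on }[0,s_j],\qquad
T_w\ge aw/4\ \text{ on }[0,ws_0]\quad(\theta^2\le w\le\theta).
\end{equation}

\emph{Step 1: $B$ fills.} Let $t_1$ be the first time at which $T_w=0$
for some $w\in[\theta^2,\theta]$, or $1/\eps$ if that is earlier. Up to
$t_1$ we have $u_T=0$. Hence $|H|\le C\eps^2$ by (\ref{voc}),
$u_B\le C\eps^2$ by (\ref{Bc}), and $I(t_1)\le1+C\eps$. By (\ref{full}),
$t_1\ge\theta^2s_0$.

If $2^{-j}\le\theta^2/2$ then $s_j\le t_1-1$. For such $j$, apply
Lemma~\ref{drain} to $A_j$ on $[s_j/2+2,s_j-L]$, with $w_1=0$, $w_2=1$
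and $\gamma=\eps2^j$. It gives $\int_{s_j/2}^{s_j}u_j\ge c$. The
intervals $(s_j/2,s_j)$ are disjoint, so for large $J$,
\[
Q:=\int_0^{t_1}Du_A\ge cJ .
\]
Also $Q=O(1)$ by (\ref{uA}). By (\ref{Ba}), $B_w(t_1)\ge awQ-1$ for
$w\ge\theta$. By (\ref{Bc}),
\begin{equation}\label{uT}
u_T(t)\le C\eps I(t),\qquad t\ge t_1 .
\end{equation}

\emph{Step 2: the timer opens $H$.} Let $t_2=t_1+\eps^{-1/2}$ and
$t_3=t_2+\eps^{-3/5}$. For as long as $u_B$ remains zero in $[t_1,t_2]$,
we have $I\le2$, and so $|H|\le C\eps^{1/2}$ by (\ref{uT}) and
(\ref{voc}). Then (\ref{Ba}) gives
\begin{equation}\label{Bfull}
B_w\ge awQ-C>0,\qquad w\ge\theta,
\end{equation}
for large $J$. By continuity, $u_B=0$ and (\ref{Bfull}) hold on all of
$[t_1,t_2]$.

Apply Lemma~\ref{drain} to $A_0$ on intervals of unit length, with
$w_1=0$, $w_2=1$ and $\gamma=\eps$. It shows that $u_0$ has integral at
least $c\eps$ over every interval of length $L+3$ in
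$[0,\min(t_2,s_0)]$. By (\ref{voc}), $F$ is at least $c\eps$ on
$[\eps^{-1/2},\min(t_2,s_0)]$, and hence so is the gate of $T$.

Suppose that $t_1\ge\theta s_0/2$. Apply Lemma~\ref{drain} to $T$ on
$[\eps^{-1/2}+2,\theta s_0/2-L]$, with $w_1=\theta^2$, $w_2=\theta$ and
$\gamma=c\eps$. Here $u_T=0$, and $T_{\theta^2}\le CK\theta^2$ by
(\ref{Bb}). We obtain $c\theta\le CK\theta^2+o(1)$, which is false for
small $\theta$.

Thus $t_1<\theta s_0/2<1/(2\eps)$, so $T_{w_1}(t_1)=0$ for some
$w_1\in[\theta^2,\theta]$, and $t_2<\theta s_0$. Apply the lemma again,
with this $w_1$, on $[t_1,t_2-L-1]$. It gives
$\int_{t_1}^{t_2-1}u_T\ge c\eps^{1/2}$. Since $h(t_3-t_1)=o(1)$ and
$\varphi_h(t)\ge1-ht$, it follows from (\ref{voc}) that
\begin{equation}\label{open}
H\ge c\eps^{1/2}\quad\text{on }[t_2,t_3].
\end{equation}

\emph{Step 3: $B$ drains.} We show that $I(t_3)\ge cQ$. We may assume
$I(t_3)\le Q=O(1)$. On $[t_1,t_3]$ we then have $u_A,u_T=O(\eps)$, so
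$H=O(\eps^{2/5})$ and $\dot H=O(\eps)$. By (\ref{open}), there is a
$t'\le t_3-L-1$ with $k\int_{t_2}^{t'}H=aQ/2$. For $r\in[t_2,t']$ we have
$H\ge H(r)/2$ on $[r-2,r+L]$ and, by (\ref{Ba}) and (\ref{Bfull}),
$B_1(r)\ge aQ/2-C\ge H(r)$. So Lemma~\ref{drain} applies to $B$ on
$[t_2,t']$, with $w_1=\theta$, $w_2=1$ and $\gamma=H/2$. Bounding
$B_\theta(t_2)$ by (\ref{Bb}), we find
\[
\frac{aQ}{4k}\le C\big(K+\theta Q+I(t_3)\big)+o(1).
\]
For small $\theta$ and large $J$, this gives $I(t_3)\ge cQ\ge cJ$. In
particular we may take $I(t_3)\ge\max(20,K)$.

\emph{Step 4: the oscillator is primed again.} Let
$t_*=t_3+3\eps^{-3/4}\le1/\eps$ and $I_*=I(t_*)$. At time $t_2$ we have
$I\le2$ and $u_A,u_T=O(\eps)$. For $t\in[t_3,t_*]$ and
$w\in[\theta^2,\theta]$, (\ref{Ba}) on $[t_2,t]$ therefore gives
\[
T_w(t)\ge aw\big(I(t)-2\big)-O(\eps^{1/4})I(t)\ge\tfrac45awI(t),
\]
and likewise $A_{j,1}(t)\ge\frac45aI(t)$. So $u_T=0$ on $[t_3,t_*]$.

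By (\ref{uT}), (\ref{voc}) and (\ref{Bc}), we have $|H|,u_B\le CI_*$ up
to time $t_*$. Since $h\eps^{-3/4}=\eps^{-1/12}$, (\ref{voc}) now gives
$|H|\le\eps^3I_*$ on $[t_3+\eps^{-3/4},t_*]$. Then (\ref{Bc}) gives
$u_B\le C\eps^3I_*$ on $[t_3+2\eps^{-3/4},t_*]$. In particular
$I=(1+o(1))I_*$ on $[t_*-1,t_*]$.

It remains to check the bounds that involve $K$. By (\ref{uA}) and Step
3, $\int_0^{t_*}Du_A\le Q+o(1)I_*\le CI_*$. As $K\le I_*$, (\ref{Bb})
and (\ref{voc}) bound every variable by $CI_*$, and bound $T_w$ by
$CwI_*$ for $w\in[\theta^2,\theta]$. This $C$ does not depend on $K$, so
it suffices to have chosen $K\ge2C$.
\end{proof}

\section{Hardness of deciding local stability}

We use the following problem. There are finitely many \emph{variables}
$v$ and \emph{clauses} $\chi$. Each clause is a set of three variables,
and each variable lies in three clauses. The instance is \emph{solvable}
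if some set of variables, called \emph{true}, meets every clause exactly
once. Deciding solvability is NP-complete: it is the restricted form of
exact cover by 3-sets in \cite{gonzalez}. The \emph{rivals} of $v$ are
the six other members of its clauses, counted with multiplicity.

We first encode an instance in a system whose variables may influence one
another in one direction only. We then approximate that system by an RCP
network.

\subsection{A directed system}

Each \emph{node} $x$ is a real function of time. It has a list of
\emph{terms} $(b,P)$, where $b>0$ is a weight and $P$ is a set of other
nodes, and it obeys
\begin{equation}\label{dir}
\dot x=-\sum_{(b,P)}b\,D\min\big(\{x\}\cup P\big)+\xi_x ,
\end{equation}
where $\xi_x$ is an error. We write $z$ for the vector of all nodes.

Take $K,\theta,J$ from Theorem~\ref{round}, and a grid
$W=\{\Delta,2\Delta,\dots,1\}$ that contains $\theta^2$ and $\theta$.
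There is one reference node $Z$. The other nodes are listed below, for
all variables $v$, clauses $\chi$, $0\le j\le J$ and $w\in W$.
\[
\begin{array}{ll}
\text{node}&\text{terms}\\ \hline
G_j^v&(\eps2^j,\mathcal B^v);\ \text{ if $j=0$, also }
 (a,\{G_0^{v'}\})\text{ for each rival }v'\\
F^\chi&(a,\bigcup_{v\in\chi}\mathcal A_0^v),\quad(a,\emptyset)\\
H^v&(a,\mathcal T^v),\quad(h,\emptyset)\\
A_{j,w}^v&(aw,\mathcal B^v),\quad(k,\{G_j^v\})\\
T_w^v&(aw,\mathcal B^v),\quad(k,\{G_0^v\}\cup\{F^\chi:\text{all }\chi\})\\
B_w^v&(aw,\bigcup_j\mathcal A_j^v),\quad(k,\{H^v\})
\end{array}
\]
Here
\begin{gather*}
\mathcal A_j^v=\{Z\}\cup\{A_{j,w}^v:w\in W\},\qquad
\mathcal B^v=\{Z\}\cup\{B_w^v:w\ge\theta\},\\
\mathcal T^v=\{Z\}\cup\{T_w^v:\theta^2\le w\le\theta\}.
\end{gather*}
In addition every node, including $Z$, has a small \emph{leak} term
$(\sigma,\emptyset)$.

We call $G,F,H$ \emph{gate nodes} and $A,T,B$ \emph{reservoirs}. We take
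$\eps2^J,h,\sigma\le a$. The total weight is then at most
$8a\le\kappa_*$ at a gate node, and at most $k+2a$ at any node. The
outputs $u_j^v,u_T^v,u_B^v$ are defined as before, with $w$ restricted to
$W$. When $Z=0$, a term $(b,\mathcal B^v)$ contributes
$bD\max(u_B^v,x^-)$ to (\ref{dir}), and similarly for the other sets that
contain $Z$.

Thus each variable has its own oscillator. Rivals drain each other's
gates $G_0$, and no timer can run unless every clause contains an active
variable. To make this precise we need a version of (\ref{Bc}) that
allows for the leak.

\begin{lemma}\label{leaky}
There is a $\sigma_0>0$ such that the following holds for
$0\le\sigma\le\sigma_0$ and $E\ge0$. If $X$ and $g$ are bounded on
$(-\infty,t]$ and $\dot X\ge-D[k\min(X,g)+\sigma X]-E$ there, then
\[
X^-(t)\le C\,\Gamma(t),\qquad
\Gamma(t)=E+\sup_{s\le t}e^{-k(t-s)/2}g^+(s).
\]
\end{lemma}

\begin{proof}
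Let $r\le t$ be a time with $X(r)\le0$, and put
\[
\phi=\sup_{s\le r}e^{-k(r-s)/2}\big(X(s)-X(r)\big).
\]
For $s\le r$ we have $X(s)\le\phi e^{k(r-s)/2}$, and so
$-\dot X(s)\le C(\Gamma(r)+\sigma\phi)e^{k(r-s)/2}$. Integrating gives
$\phi\le C(\Gamma(r)+\sigma\phi)$. Hence $\phi\le C\Gamma(r)$ if
$\sigma_0$ is small, and $DX(r)\le X(r)+C\Gamma(r)$. Since
$\dot X\ge-(k+\sigma)DX-E$, it follows that $(X^-)'\le-kX^-+C\Gamma$
almost everywhere. Now integrate, using
$\Gamma(r)\le e^{k(t-r)/2}\Gamma(t)$.
\end{proof}

\begin{proposition}\label{no}
Let $\eps$ be sufficiently small and $0<\sigma\le\min(a,\sigma_0)$. There
is a $C_*$, independent of the instance, with the following property. If
the instance is not solvable, then every bounded solution of (\ref{dir})
on $(-\infty,0]$ with $|\xi|\le E$ has $|z|\le C_*E$.
\end{proposition}

\begin{proof}
Put $E'=E/\sigma$. By Lemma~\ref{scalar}(i), $|Z|\le E'$. A gate node $x$
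of total weight $b$ satisfies $\dot x\ge-bDx-E$, so $x\ge-E'$. Every
reservoir satisfies the hypothesis of Lemma~\ref{leaky} with error $CE'$,
where $g$ is the minimum over the set in its term of weight $k$.

Let $U$ be the supremum of $u_B^v$ over all variables and times, and let
$\gamma=\eps U+E'$. If $v$ and $v'$ are rivals and
$y=\min(G_0^v,G_0^{v'})$, then both $\dot G_0^v$ and $\dot G_0^{v'}$ are
at most $-aDy+C\gamma$. Hence so is $\dot y$, and Lemma~\ref{scalar}(i)
gives
\begin{equation}\label{rivals}
\min(G_0^v,G_0^{v'})\le C_1\gamma
\end{equation}
for a constant $C_1$. Similarly $\dot G_0^v\le-\sigma DG_0^v+C\gamma$, so
$\sigma G_0^v\le C\gamma$. Substituting these two bounds into
(\ref{dir}) gives $\dot G_0^v\ge-C\gamma$.

Fix a time $t$. By (\ref{rivals}), the set
$\{v:G_0^v(t)>C_1\gamma\}$ meets each clause at most once. As the
instance is not solvable, this set misses some clause $\chi$. For
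$v\in\chi$ and $s\le t$ we then have $G_0^v(s)\le C\gamma(1+t-s)$. By
Lemma~\ref{leaky}, $u_0^v(s)\le C\gamma(1+t-s)$. By (\ref{voc}), with
$b=a+\sigma$, it follows that $F^\chi(t)\le C\gamma$.

We have shown that $\min_\chi F^\chi\le C\gamma$ at all times. Applying
Lemma~\ref{leaky}, Lemma~\ref{scalar}(i) and Lemma~\ref{leaky} in turn,
we get
\begin{equation}\label{chain}
(T_w^v)^-\le C\gamma,\qquad H^v\le C\gamma/h,\qquad
(B_w^v)^-\le C\gamma/h .
\end{equation}
So $U\le C\eps^{1/3}U+CE'/h$, and $U\le CE'/h$ for small $\eps$. How
small $\eps$ must be does not depend on $\sigma$ or $\Delta$.

Next, $\dot G_j^v\le-\sigma DG_j^v+C(U+E')$, so $G_j^v$ is at most a
fixed multiple of $E$. By Lemma~\ref{leaky} the same is true of
$(A_{j,w}^v)^-$. All negative parts are now bounded by fixed multiples of
$E$. Hence so is $\dot x+\sigma Dx$ from above, for every node $x$, and
Lemma~\ref{scalar}(i) completes the proof.
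\end{proof}

Now suppose that the instance is solvable, and fix a set of true
variables. Call a solution of (\ref{dir}) \emph{symmetric} if all the
$F^\chi$ coincide, and each node with superscript $v$ depends on $v$ only
through whether $v$ is true. We use the following constant initial data
on $[-1,0]$:
\begin{equation}\label{init}
G_j^v=\eps2^j,\quad A_{j,w}^v=T_w^v=aw\quad\text{for true }v,
\qquad\text{all other nodes zero.}
\end{equation}

\begin{proposition}\label{yes}
For sufficiently small $\eps$ there are $\Delta,\eta>0$, independent of
the instance, with the following property. If $\sigma\le\eta$, then every
symmetric solution of (\ref{dir}) on $[0,\infty)$ with initial data
(\ref{init}) and errors $|\xi(t)|\le\eta\|z\|_t$ is unbounded.
\end{proposition}

\begin{proof}
We absorb the leaks into the errors, which are then at most
$2\eta\|z\|_t$. We drop superscripts, and mark the nodes of false
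variables with a prime. Let $I=1$ on $[-1,0]$ and $\dot I=Du_B$
afterwards. Extend the true reservoirs to $w\in[0,1]$ by linear
interpolation, with value $0$ at $w=0$. This does not change their
outputs. Let $\zeta$ consist of these families together with $I$, $F$ and
$H$. We shall show that $\zeta$ follows the oscillator closely in every
round.

Suppose that there are times $0=r_0<\dots<r_n$, at most $1/\eps$ apart,
such that
\[
I(r_{i+1})\ge2I(r_i)\ \ (i<n),\qquad \|z\|_{r_i}\le KI(r_i)\ \ (i\le n),
\]
$\zeta$ is primed at $r_n$, and $G_0'<G_0$ up to time $r_n$. This holds
for $n=0$. It is enough to find $r_{n+1}$, because
$A_{0,1}(r_n)\ge a2^{n-1}$.

Let $\bar r\le r_n+1/\eps$ be maximal such that $G_0'\le G_0$ on
$[-1,\bar r]$. We work on this interval, and put
$\omega(t)=I(r_n)2^{\eps(t-r_n)}$. Below, $\Lambda$ denotes constants
that may depend on $K,\theta,J,\eps$, but not on $n$, $\eta$, $\Delta$ or
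the instance. On $[r_i-1,r_i+1/\eps]$ we have $\omega\ge I(r_i)/2$, and
Gronwall's inequality gives $|z|\le\Lambda I(r_i)$. So $\omega\ge1/2$ and
$|z|\le\Lambda\omega$. Call a function \emph{negligible} if its modulus
is at most $\Lambda(\eta+\Delta)\omega$. The errors are negligible, and
so are delays, running suprema and integrals of negligible functions.

\emph{The false nodes are negligible.} First, $Z$ is the integral of an
error, so is negligible. Each of $F$, $H$, $H'$ and $G_j'$ starts from
zero and satisfies $\dot x\ge-bDx+\xi_x$ with $b\le\kappa_*$. By
(\ref{voc}) their negative parts are negligible. The same holds for
$G_0\ge G_0'$, and for $G_j$ with $j\ge1$, since
$\dot G_j\ge-\eps2^jDZ+\xi_{G_j}$.

Let $U(t)=\sup_{s\le t}u_B'(s)$. As $G_0'\le G_0$, we have
$\dot G_0'=D[\eps u_B'-6aG_0']$ up to a negligible error. So
$G_0'\le C\eps U$ up to a negligible error. Now $G_0'$ is an upper bound
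for the gate of $T'$. Extend the false nodes by zero to all earlier
times, and argue as for (\ref{chain}), with $\sigma=0$. We obtain
$U\le C\eps^{1/3}U$ up to a negligible error. Thus $U$ is negligible.

For any node $x$ and set $P$, we can write $\min(\{x\}\cup P)$ as $\nu x$
with $0\le\nu\le1$, plus a remainder of modulus at most
$\max_{p\in P}p^-$. By Lemma~\ref{scalar}(ii), a node that starts from
zero is therefore negligible if all the nodes in its terms have
negligible negative parts. This applies in turn to $G_j'$, $A_{j,w}'$,
$T_w'$, $H'$ and $B_w'$.

\emph{The true nodes follow the oscillator.} The rivals of a true
variable are false, so $G_j-\eps2^jI$ is negligible for every $j$. On
$[r_n,\bar r]$ we have $\omega\le2I(r_n)$ and $I\ge I(r_n)$. For small
$\eta+\Delta$ it follows that $G_0'<G_0$ there, and hence that
$\bar r=r_n+1/\eps$.

The variables $F$, $H$ and the true reservoirs with $w\in W\cup\{0\}$ now
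satisfy the equations of the oscillator with negligible errors. Let $d$
be the difference between two reservoirs of one bank at adjacent grid
points. The map $x\mapsto k\min(x,g)-aw\max(u,x^-)$ is non-decreasing,
with slope at most $k+a$. So $\dot d=-D[\nu d]$ up to a negligible error,
with $0\le\nu\le k+a$. Also $\|d\|_0\le a\Delta$. By
Lemma~\ref{scalar}(ii), $d$ is negligible. Therefore the interpolated
families satisfy (\ref{bank}) with negligible errors, uniformly in
$w\in[0,1]$.

Compare $\zeta$ with the exact solution of the oscillator that agrees
with it on $[r_n-1,r_n]$. By Gronwall's inequality they differ by at most
$\Lambda(\eta+\Delta)I(r_n)$ up to time $\bar r$. Let $r_{n+1}$ be the
time given by Theorem~\ref{round}, at which the exact solution is
strictly primed and its value of $I$ has at least tripled. For
$\eta+\Delta$ small enough, independently of $n$, the induction
hypothesis then holds for $n+1$.
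\end{proof}

\subsection{Networks of identical links}

In a network, links that share a route influence each other in both
directions. We suppress one direction by replacing each node with many
links. We assume that a single link is linearly stable, that is,
\begin{equation}\label{single}
\text{every root $s$ of }\ s+\kappa\sum_i\mu_ie^{-s\tau_i}=0\
\text{ has negative real part.}
\end{equation}
For a common round trip time this means $\kappa\ovt<\pi/2$ \cite{hale}.
It holds for every mix if $\kappa\ovt<1$. Indeed, a root with
$\operatorname{Re}s\ge0$ has
$|\operatorname{Im}s|\le\kappa\ovt\,|\operatorname{Im}s|$, so it would be
real and non-negative, which is impossible.

\begin{theorem}\label{main}
Fix a mix and a function $f$ such that $\kappa>\kappa_*$ and
(\ref{single}) holds. From any instance one can construct, in polynomial
time, a uniform network with an isolated equilibrium that is
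\begin{itemize}
\item[(i)] locally exponentially stable, if the instance is not solvable;
\item[(ii)] unstable in the sense of Lyapunov, if it is solvable.
\end{itemize}
Hence deciding local stability of uniform networks, whether in the
Lyapunov, asymptotic or exponential sense, is coNP-hard.
\end{theorem}

\begin{proof}
Fix $\eps$, then $\Delta$ and $\eta$, and then $\sigma$, so that both
propositions apply. Let $M_0$ be a large integer, independent of the
instance. For each of the finitely many weights $b$, let
$n_b=\lfloor bM_0/\kappa\rfloor\ge1$. Let $N$ be the total number of
terms in the directed system, which is linear in the size of the
instance, and put $M=M_0N$.

\emph{The network.} Each node $x$ gives $M$ \emph{core links}
$(x,1),\dots,(x,M)$. For each term $(b,P)$ of $x$, and each $i\le M$, we
add the following \emph{core bundles}.
\begin{itemize}
\item If $P\ne\emptyset$, add $Nn_b$ bundles that use all of
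$(x,1),\dots,(x,M)$, together with the links $(p,i)$ for $p\in P$.
\item If $P=\emptyset$, add $MNn_b$ bundles that use $(x,i)$ alone.
\end{itemize}
The number $N_l$ of core bundles through a core link $l$ is at most
$(k+2a)M^2/\kappa+NM$, which is less than $M^2$ for large $M_0$. We give
$l$ its own \emph{side link}, with $2(M^2-N_l)$ bundles that use just
these two links, and $2N_l$ bundles that use the side link alone. The
network has polynomial size.

There is an equilibrium with rate $\ovy/(qM^2)$ at each core link, and
half that rate at each side link. It is isolated. For, at a nearby
equilibrium, the side links must have the same rates as here. No core
rate can be lower, since the load at that link would be too small. Then
none can be higher, since every core link has routes of its own.

Let $z_l=R_l/\ovR_l-1$. Near equilibrium each side link evolves on its
own, with linearisation $\dot z_l=-\kappa Dz_l$. When the side links are
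at equilibrium, each core bundle through a core link $l$ contributes
$-\kappa M^{-2}D\min z_j$ to the first order equation for $z_l$, the
minimum being over the links of the bundle. Let
$b_x\in[\sigma,\kappa_*]$ be the total weight of the terms of $x$ with
$P=\emptyset$. Then
\begin{equation}\label{copies}
\dot z_{x,i}=-b_xDz_{x,i}
-\sum_{(b,P):P\ne\emptyset}\frac bM\sum_{i'=1}^M
D\min\Big(\min_{i''}z_{x,i''},\,\min_{p\in P}z_{p,i'}\Big)+\xi_{x,i},
\end{equation}
where $|\xi_{x,i}(t)|\le9\kappa\|z\|_t/M_0$. The error comes from
rounding at most eight weights, and from at most $NM$ bundles that belong
to the terms of other nodes.

\emph{Proof of (i).} Let $z$ be a bounded solution of the first order
system on $(-\infty,0]$, and let $z^*=\sup|z|$. By (\ref{single}) it
vanishes at the side links, so (\ref{copies}) holds. The double sum there
does not depend on $i$. By Lemma~\ref{scalar}(i), therefore,
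\[
|z_{x,i}-z_{x,1}|\le Cz^*/(\sigma M_0).
\]
So the functions $z_{x,1}$ solve (\ref{dir}) with errors at most
$Cz^*/(\sigma M_0)$. Proposition~\ref{no} gives
$z^*\le C(1+C_*)z^*/(\sigma M_0)$. For large $M_0$ this forces $z^*=0$,
and Lemma~\ref{past} applies.

\emph{Proof of (ii).} Suppose that the equilibrium is Lyapunov stable.
Start the non-linear system (\ref{model}) with the side links at
equilibrium, and with each $z_{x,i}$ equal to $\delta$ times the value of
$x$ in (\ref{init}). By taking $\delta>0$ small we can keep $z$ as small
as we please for all time. The side links then remain at equilibrium.

Place two core links in the same class if their nodes are required to
coincide in a symmetric solution. Every clause has one true and two false
variables. A true variable has six false rivals, and a false variable has
three rivals of each kind. It follows that, for any set of classes, all
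links in one class carry the same number of core bundles that visit
exactly that set. By uniqueness of solutions, $z$ remains constant on
each class. This is the usual synchrony argument for coupled systems
\cite{sgp}.

Hence (\ref{copies}) reduces to (\ref{dir}), and the functions
$z_{x,1}/\delta$ form a bounded symmetric solution with initial data
(\ref{init}). Its errors, including the non-linear remainder, satisfy the
bound in Proposition~\ref{yes} if $9\kappa/M_0\le\eta/2$ and $\delta$ is
small. This contradicts that proposition.
\end{proof}

Note that in a uniform network the left side of (\ref{vr}) is at most
$\kappa\ovt$. With a common round trip time and $1/e<\kappa\ovt<1$, every
solvable instance thus gives an unstable network that satisfies
(\ref{vr}). With two round trip times, no positive constant can replace
the $1$ in (\ref{vr}). To see this, take $\tau_1=1$ and
$\tau_2=\mu_1=1/n$, where $n\ge3$. Then
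$m(\lambda)\ge\max(1,e^\lambda/n)$, so $\kappa_*\ovt\le2(\ln n)/n$, and
Theorem~\ref{main} applies at arbitrarily small loop gains.

\section{Conclusion}

When routes may have several bottlenecks, local stability of a single RCP
link does not carry over to networks, but absence of overshoot is enough
to guarantee network stability. For identical links that are linearly
stable on their own and carry a common mix of round trip times,
Theorems~\ref{below} and~\ref{main} leave no gap. Either a single link is
non-oscillatory, and every isolated equilibrium of every uniform network
is stable, or it is oscillatory, and deciding stability is coNP-hard. Two
directions seem worth pursuing.

\emph{Near ties.} It is observed in \cite{vr} that ties can be removed by
a small change in the $\beta_l$. Our unstable networks have solutions
that start arbitrarily near equilibrium and leave a fixed neighbourhood
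of it. By continuous dependence, each such excursion survives a small
enough change of parameters. So the size of disturbance that the altered
network can contain tends to zero with the change. It would be useful to
know how far apart the fair rates must be to contain disturbances of a
given size.

\emph{Size and complexity.} Our networks have long routes, and we have
not tried to make the constants small. We have not determined the size of
the smallest unstable network as $\kappa$ decreases to $\kappa_*$. Nor
have we given any upper bound on the complexity of deciding stability,
which may well be greater than coNP.

\end{document}
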